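# Minimax Rates for Spatial Quantile Function-on-Scalar Regression with General Kernels and Arbitrary Fixed Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the minimax rate for the coefficient functions in spatial quantile function-on-scalar regression for every bounded reproducing kernel, with no restriction on the dependence within a subject. Under a fixed design with arbitrary locations, the rate is the value of a convex program that selects the best weighted sampling inequality. A weighted penalized estimator attains it. Under a random design, the rate is $p/n+\max_k\min\{\rho_k,kp/(nm)\}$, where there are $n$ subjects, $m$ locations and $p$ covariates, and the $\rho_k$ are the kernel eigenvalues. The bounds are nonasymptotic, lose no logarithmic factors, allow $p$ to be proportional to $n$, and hold simultaneously over quantile levels. For the Gaussian kernel, we show that an equally spaced grid needs almost the square of the number of locations that a random design needs to reach the rate $p/n$.

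## 1 Introduction

Functional data analysis takes curves and images as its units of observation (Ramsay and Silverman, 2005). In practice each of $n$ subjects is recorded at only $m$ locations, and a basic question is how $n$ and $m$ limit the accuracy of estimation. For a mean function in a Sobolev space of order $r$, Cai and Yuan (2011) found the squared-error rates
$$n^{-1}+m^{-2r}\qquad\text{and}\qquad n^{-1}+(nm)^{-2r/(2r+1)}\tag{1.1}$$
for common and for random locations, respectively. Gupta and Sriperumbudur (2026) developed the random-design theory for kernels with polynomially decaying eigenvalues, and Law and Ritov (2021) studied mean regression with many covariates.

Quantile regression (Koenker and Bassett, 1978) describes covariate effects across the whole response distribution. Zhang et al. (2022) proposed the spatial quantile function-on-scalar regression (SQR) model, whose coefficient functions lie in a reproducing kernel Hilbert space (RKHS). Their main theorem states that the rates (1.1) are minimax for a fixed number $p$ of covariates whenever the kernel eigenvalues satisfy $\rho_k\asymp k^{-2r}$. Liu et al. (2020) proved the fixed-design upper bound for Sobolev spaces on an interval, under smoothness and zero-crossing conditions on the errors. Kalogridis and Van Aelst (2023) and Kalogridis et al. (2026) obtained both rates for spline M-estimators without covariates. The latter paper covers multidimensional domains, with quasi-uniform locations in the fixed design.

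In this paper, we find the minimax rate of the SQR model for general kernels. The setting goes beyond these quantile results in three respects. First, the kernel need only be bounded. This includes the Gaussian kernel, which Zhang et al. (2022) use in their computations but which their theorem does not cover. Second, the fixed locations are arbitrary. Third, $p$ may be proportional to $n$, and all bounds hold in finite samples.

We make three contributions. First, we characterize the fixed-design rate, for every kernel and every set of locations, by a convex program. Its solution gives the weights of an optimal estimator, and its dual gives a least favorable error process. The characterization also shows that the first rate in (1.1) does not follow from eigenvalue decay, even on an equally spaced grid, although it holds for well-chosen locations. Second, we obtain the random-design rate for every spectrum. In both designs the upper bound is uniform in the quantile level. Third, we locate the phase transitions of the Gaussian kernel.

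Several ideas come from earlier work. The link between minimax risk and optimal recovery is due to Donoho (1994). Gaussian priors were combined with semidefinite duality by Juditsky and Nemirovski (2018) and Pathak et al. (2024). Separating the randomness of subjects from that of locations is standard for repeated measurements (Cai and Yuan, 2011; Yan et al., 2025), as is the use of Vapnik–Chervonenkis (VC) classes for quantile processes (Belloni et al., 2019).

Section 2 sets up the model, and Section 3 constructs the estimators, weights and locations. Section 4 states the lower and upper bounds, and Section 5 applies them to specific kernels. Section 6 discusses limitations. Proofs are in the Appendix.

## 2 Spatial Quantile Regression Model

Let $\nu$ be a probability measure on a domain $\mathcal S$. Let $K$ be a measurable kernel with a separable RKHS $\mathcal H$ and $\sup_sK(s,s)\le\kappa^2$, where $\kappa\ge1$. For $b\in\mathcal H^d$, write
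$$\|b\|_K^2=\sum_{l=1}^d\|b_l\|_K^2,\qquad \|b\|_2^2=\int|b(s)|^2\,\nu(ds),$$
where $|\cdot|$ is the Euclidean norm. Then $|b(s)|\le\kappa\|b\|_K$.

Put $K_s=K(\cdot,s)$ and $T=\int K_s\otimes K_s\,\nu(ds)$, so that $\langle f,Tf\rangle_K=\|f\|_2^2$. The eigenvalues $\rho_1\ge\rho_2\ge\cdots$ of $T$, padded with zeros if necessary, sum to at most $\kappa^2$. We assume $\rho_1>0$. The positive eigenvalues have $\mathcal H$-orthonormal eigenfunctions $e_l$. Let $\mathcal H_k$ be the span of those with $l\le k$, and let $P_k$ be the projection onto $\mathcal H_k$, applied componentwise. Then $\|P_kb\|_2\le\|b\|_2$ and $\|b-P_kb\|_2^2\le\rho_{k+1}\|b\|_K^2$.

We observe $(x_i,s_{ij},Y_{ij})$ for $i\le n$ and $j\le m$, independently across subjects. In the *fixed design*, $s_{ij}=s_j$ for arbitrary points $s_1,\dots,s_m$. In the *random design*, the $s_{ij}$ are independent draws from $\nu$.

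Subject $i$ has a latent variable $\omega_i$, such as its whole trajectory, independent of the locations. Given $\omega_i$ and the locations, its responses are independent with laws $Q_i(\cdot\mid\omega_i,s_{ij})$. This allows any measurable response process, with or without measurement error. Let $F_{is}$ be the distribution function of $\mathbb EQ_i(\cdot\mid\omega_i,s)$. For a set of levels $\mathcal T\subset(0,1)$, the model is
$$F_{is}^{-1}(\tau)=x_i^T\beta_\tau(s),\qquad \beta_\tau\in\mathcal H^p,\qquad\|\beta_\tau\|_K\le1,\qquad\tau\in\mathcal T.\tag{2.1}$$
A ball of another radius is handled by rescaling $K$.

We condition on the covariates and assume throughout that, for some $L\ge1$ and all $v\in\mathbb R^p$,
$$\frac1n\sum_{i=1}^n(x_i^Tv)^2\le L^2|v|^2,\qquad\frac1n\sum_{i=1}^n|x_i^Tv|\ge\frac{|v|}L.\tag{2.2}$$
For fixed $p$ and bounded i.i.d. covariates with a nonsingular second-moment matrix, as in Zhang et al. (2022), this holds with probability tending to one. By a standard net argument, it also holds with probability at least $1-2e^{-cn}$ for i.i.d. isotropic sub-Gaussian covariates when $n\ge Cp$. Condition (2.2) forces $p\le n$, and we write
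$$t=p/n\le1.$$

## 3 Algorithms

### 3.1 Weighted Penalized Estimation

Let $\ell_\tau(y)=y\{\tau-I(y<0)\}$ be the check function. Given weights $w_j\ge0$, a penalty level $\lambda>0$ and a closed subspace $\mathcal F\subset\mathcal H^p$, define
$$\widehat\beta_\tau=\arg\min_{b\in\mathcal F}\ \frac1n\sum_{i=1}^n\sum_{j=1}^mw_j\,\ell_\tau\{Y_{ij}-x_i^Tb(s_{ij})\}+\lambda\|b\|_K^2.\tag{3.1}$$
The minimizer is unique, and the representer theorem reduces (3.1) to a finite quadratic program. Equal weights and $\mathcal F=\mathcal H^p$ give the estimator of Zhang et al. (2022).

### 3.2 Choice of Weights and Locations for a Fixed Design

Call $(\lambda_0,w)\in[0,\infty)^{m+1}$ *admissible* if it satisfies the sampling inequality
$$\|f\|_2^2\le\lambda_0\|f\|_K^2+\sum_{j=1}^mw_jf(s_j)^2\qquad\text{for all }f\in\mathcal H,\tag{3.2}$$
that is, $T\preceq\lambda_0I+\sum_jw_jK_{s_j}\otimes K_{s_j}$. Define
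$$V=\inf\Big\{\lambda_0+t\sum_{j=1}^mw_j:\ (\lambda_0,w)\text{ admissible}\Big\}.\tag{3.3}$$
This convex program involves neither the responses nor $\tau$.

**Proposition 3.1.** *The infimum in (3.3) is attained, and*
$$V=\sup\Big\{\|g\|_2^2:\ d\ge1,\ g\in\mathcal H^d,\ \|g\|_K\le1,\ \max_j|g(s_j)|^2\le t\Big\}.\tag{3.4}$$
*In particular, $V\ge\max\{\rho_{m+1},\rho_1t/\kappa^2\}$.*

When the locations can be chosen, equal weights are admissible with a small $\lambda_0$.

**Proposition 3.2.** *Let $\lambda_0>0$ satisfy $\lambda_0\ge(12/m)\sum_{l>m/12}\rho_l$. There are locations $s_1,\dots,s_m$, possibly repeated, for which (3.2) holds with $w_j=6/m$. For these locations, $V\le\lambda_0+6t$.*

Proposition 3.2 is a variant of the sampling results of Dolbeault et al. (2023) and Chkifa et al. (2026). We include a short proof by the barrier method of Batson et al. (2012), which they adapted to this setting.

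## 4 Optimal Rate of Convergence

We show that the minimax rate is $V$ for the fixed design and
$$R=t+\psi,\qquad\psi=\max_{k\ge1}\min\{\rho_k,kt/m\},$$
for the random design.

### 4.1 Minimax lower bound

Gaussian errors suffice for the lower bound. Let $z_\tau$ be the standard normal $\tau$-quantile.

**Theorem 4.1.** *Fix $\tau\in(0,1)$ and $\sigma>0$, and put $\gamma=\min(1,\sigma/L)$. For each design there are errors $\eta_{ij}$, independent across subjects and with marginal law $N(-\sigma z_\tau,\sigma^2)$ at every location, such that the following hold for all $a>0$ in the model $Y_{ij}=x_i^T\beta(s_{ij})+\eta_{ij}$.*

*(a) For the fixed design,*
$$\inf_{\widetilde\beta}\sup_{\|\beta\|_K\le1}\mathbb P\Big(\|\widetilde\beta-\beta\|_2^2\ge\frac{\gamma^2}2\,aV\Big)\ge1-5a^{1/3}.$$

*(b) For the random design,*
$$\inf_{\widetilde\beta}\sup_{\|\beta\|_K\le1}\mathbb P\Big(\|\widetilde\beta-\beta\|_2^2\ge\frac{\gamma^2\rho_1}{2\kappa^2}\,aR\Big)\ge1-5a^{1/3}.$$

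*The infima range over all estimators, which may use the law of the errors.*

**Remark 4.1.** Restricting (3.4) to $d=1$ gives the usual squared modulus of optimal recovery, which can be too small. Take $K(s,s')=s^Ts'$ on the unit sphere of $\mathbb R^d$, with $\nu$ uniform and $t\le1/d$. Let the design be a $1/2$-net with $m\le5^d$. Scalar functions give at most $4t/d$, whereas $g(s)=t^{1/2}s$ gives $V\ge t$. This logarithmic gap in $m$ is the relaxation gap studied by Nemirovski et al. (1999). Here the relaxation is the statistically correct quantity.

### 4.2 Minimax upper bound

Write $q=x_i^T\beta_\tau(s)$. Conditions A1 and A3 below refer to all $i$, $s$ and $\tau\in\mathcal T$.

- **A1.** There are $c_0,c_1>0$ with $F_{is}(q+u)\ge\tau+c_1u$ and $F_{is}(q-u)\le\tau-c_1u$ for $0<u\le c_0$.
- **A2.** There is $c_2$ with $\sum_{l>k}\rho_l\le c_2k\rho_k$ for all $k\ge1$.
- **A3.** There is $c_3$ with $|F_{is}(q+u)-\tau|\le c_3|u|$ for all $u$.

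A1 holds when the density is bounded below near the quantile. The corresponding condition of Zhang et al. (2022) is printed with $u^2$ in place of $u$. That version admits a vanishing density, for which even sample quantiles are not root-$n$ consistent (Knight, 1998), so we use the usual linear form. No moments of the response are required.

Let $k_*$ be the smallest $k\ge1$ with $\rho_k\le kt/m$. Probabilities and expectations of suprema over $\mathcal T$ are understood as outer ones.

**Theorem 4.2.** *Assume A1, and choose the estimator (3.1) as follows.*

*(a) For the fixed design, take $\mathcal F=\mathcal H^p$, any admissible $(\lambda_0,w)$, and $\lambda\ge\lambda_0+t\sum_jw_j$. In particular, optimal weights allow $\lambda=V$.*

*(b) For the random design, take $w_j=1/m$ and $\lambda\ge R$. Either assume A2 and take $\mathcal F=\mathcal H^p$, or assume A3 and take $\mathcal F=\mathcal H_{k_*}^p$.*

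*Then, for all $A>0$,*
$$\mathbb P\Big(\sup_{\tau\in\mathcal T}\|\widehat\beta_\tau-\beta_\tau\|_2^2\ge A\lambda\Big)\le CA^{-1/3}.$$
*If the constraint $\|b\|_K\le1$ is added to (3.1), then also $\mathbb E\sup_{\tau\in\mathcal T}\|\widehat\beta_\tau-\beta_\tau\|_2^2\le C\lambda$. The constant $C$ depends only on $\kappa$, $L$ and the constants in the conditions used.*

**Remark 4.2.** Fix $\tau$, and suppose that the constants in A1 and A3 admit the normal errors of Theorem 4.1 for some $\sigma$. The two theorems then show that the minimax risk, in probability and in expectation, has order

- $V$ for every bounded kernel and every fixed design, under A1;
- $R$ for every bounded kernel and the random design, under A1 and A3, or under A1 and A2.

The supremum over $\mathcal T$ in the upper bound does not change the order.

**Remark 4.3.** We have $R\le2t+\rho_{m+1}\le(1+2\kappa^2/\rho_1)V$. Thus, for any kernel, no fixed design has a better rate than the random design.

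**Remark 4.4.** The proofs of (3.4) and of parts (a) use only that $\|\cdot\|_2$ is a nonzero continuous Hilbert seminorm on $\mathcal H$. With the matching change in (3.2), they also give the fixed-design rate for derivatives and linear functionals.

**Corollary 4.1.** *Let $\rho_k\asymp k^{-2r}$ with $r>1/2$. Then A2 holds, and*
$$\inf_{s_1,\dots,s_m}V\asymp\frac pn+m^{-2r},\qquad R\asymp\frac pn+\Big(\frac p{nm}\Big)^{2r/(2r+1)}.$$
*Both rates are attained with equal weights, the first at the locations of Proposition 3.2.*

For fixed $p$ these are the rates (1.1). For growing $p$, the phase transition occurs at $m\asymp(n/p)^{1/(2r)}$.

## 5 Analysis of Specific Kernels

### 5.1 Eigenvalue Decay Does Not Determine the Rate

Let $\nu$ be uniform on $[0,1)$, let $r>1/2$, and put
$$K(s,s')=\sum_{k\ge1}k^{-2r}\cos\{2\pi2^k(s-s')\}.$$
This kernel is continuous and stationary, and $\rho_k\asymp k^{-2r}$. For $m=2^k$, the function $k^{-r}\sin(2\pi2^ks)$ has unit RKHS norm and vanishes on the grid $\{j/m\}$. By (3.4),
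$$V\ge\tfrac12(\log_2m)^{-2r}\qquad\text{for every }n.$$
The grid equidistributes, as Zhang et al. (2022) require. Their fixed-design upper bound therefore needs a further condition, and $V\lesssim n^{-1}+m^{-2r}$ is the necessary and sufficient one.

Boundedness of the kernel, which forces $r>1/2$, cannot simply be dropped either. Take disjoint sets with $\nu(B_k)=2^{-k}$, and let $e_k=k^{-r}2^{k/2}I_{B_k}$ be an orthonormal basis of $\mathcal H$, for any $r>0$. Then $\rho_k=k^{-2r}$. For $k=\lceil\log_2(2nm)\rceil$, a random design misses $B_k$ with probability at least $1/2$ and then cannot distinguish $e_k$ from $-e_k$. The risk is at least of order $\{\log(2nm)\}^{-2r}$.

### 5.2 The Gaussian Kernel

Let $\nu$ be uniform on $[-1,1]$, and let $K(s,s')=\exp\{-(s-s')^2/(2h^2)\}$ with $h$ fixed. Put
$$\Lambda=\frac{\log(n/p)}{\log\log(n/p)}.$$

**Theorem 5.1.** *A2 holds, and there are $c,C>0$ depending only on $h$ such that the following hold whenever $t\le c$.*

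*(a) For the random design, $R\asymp t(1+\Lambda/m)$.*

*(b) Some fixed design has $V\le7t$ if $m\ge C\Lambda$. Every fixed design has $V\ge t^{2/3}$ if $m\le c\Lambda$.*

*(c) For the equally spaced design $s_j=-1+2(j-1)/(m-1)$,*
$$V\le Ct\ \text{ if }\ m\ge\frac{C\Lambda^2}{\log\Lambda},\qquad V\ge c\Lambda^2t\ \text{ if }\ 2\le m\le\frac{c\Lambda^2}{\log\Lambda}.$$

The rate $p/n$ thus requires of order $\Lambda$ random or well-chosen locations, but of order $\Lambda^2/\log\Lambda$ equally spaced ones. This is a statistical counterpart of the instability of equispaced approximation (Platte et al., 2011).

## 6 Discussions

We have determined the minimax rate of the SQR model for bounded kernels under both designs. For a fixed design, estimation is exactly as accurate, up to constants, as the best weighted sampling inequality permits. For a random design, the eigenvalues determine the rate.

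Several questions remain. First, the constants are not sharp, and they depend on $\kappa$. For growing $p$, the results therefore concern the joint ball in (2.1), rather than one unit ball per coefficient. Second, we have not treated unequal numbers of locations or coefficient functions outside $\mathcal H$. Gupta and Sriperumbudur (2026) allow both for the mean. Third, our tuning uses $K$ and $\nu$, and we have not analyzed data-driven choices.

## Appendix

### A.1 Proof of Proposition 3.1

Let $V^*\le\rho_1$ be the supremum in (3.4). Summing (3.2) over the components of $g$ gives $V^*\le V$.

For the converse, consider the vectors
$$\big(\|g\|_2^2,\ \|g\|_K^2,\ |g(s_1)|^2,\dots,|g(s_m)|^2\big),\qquad g\in\textstyle\bigcup_d\mathcal H^d.$$
They form a convex cone, since concatenating two functions adds their vectors. The point $g=0$ satisfies the constraints strictly. Lagrange duality therefore gives $\lambda_0,w_j\ge0$ such that, for all $g$,
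$$\|g\|_2^2-\lambda_0(\|g\|_K^2-1)-\sum_jw_j(|g(s_j)|^2-t)\le V^*.$$
Scaling $g$ to infinity gives (3.2). Taking $g=0$ gives $\lambda_0+t\sum_jw_j\le V^*$.

The choice $g=t^{1/2}e_1/\kappa$ yields $V\ge\rho_1t/\kappa^2$. If $\rho_{m+1}>0$, some unit vector of $\mathcal H_{m+1}$ vanishes at all $m$ locations, so $V\ge\rho_{m+1}$. ∎

### A.2 Proof of Proposition 3.2

Put $d_0=\sum_l\rho_l/(\rho_l+\lambda_0)$. Splitting the sum at $m/12$ gives $d_0\le m/6$. For a positive invertible operator $B$, let $\Phi(B)=\operatorname{tr}(TB^{-1})$. The operator $B_0=d_0(T+\lambda_0I)$ has $\Phi(B_0)=1$.

Suppose $\Phi(B)\le1$, and let $\alpha_l$ be the eigenvalues of $B^{-1/2}TB^{-1/2}$, which sum to at most one. Then $B'=B-T/3\succeq2B/3$ is invertible. Put
$$\Gamma=\operatorname{tr}(TB'^{-1}TB'^{-1})=\sum_l\frac{\alpha_l^2}{(1-\alpha_l/3)^2}.$$
We have
$$\Phi(B')=\sum_l\frac{\alpha_l}{1-\alpha_l/3}\le\min\Big\{\frac32,\ \Phi(B)+\frac\Gamma3\Big\}.$$
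The functions $u(s)=\langle K_s,B'^{-1}TB'^{-1}K_s\rangle_K$ and $v(s)=\langle K_s,B'^{-1}K_s\rangle_K$ have integrals $\Gamma$ and $\Phi(B')$. Hence some $s$ satisfies $u(s)\ge\frac25\Gamma\{1+v(s)\}$. By the Sherman–Morrison formula,
$$\Phi(B'+K_s\otimes K_s)=\Phi(B')-\frac{u(s)}{1+v(s)}\le1.$$
After $m$ such steps,
$$d_0(T+\lambda_0I)-\frac m3T+\sum_jK_{s_j}\otimes K_{s_j}\succeq0.$$
Since $d_0\le m/6$, this gives (3.2) with $w_j=6/m$. ∎

### A.3 Proof of Theorem 4.1

**Lemma A.1.** *Let $\beta_\theta=\sum_\alpha\theta_\alpha h_\alpha$ for finitely many $h_\alpha\in\mathcal H^p$ with $\sum_\alpha\|h_\alpha\|_K^2\le1$ and $\Gamma=\sum_\alpha\|h_\alpha\|_2^2>0$. Suppose the data are a function of $S$ and $X\theta+\xi$, where*

- *the law of $S$ does not involve $\theta$, and $\xi$ is standard normal and independent of $S$;*
- *the matrix $X$ is a function of $S$, and $\mathbb E|X\theta|^2\le|\theta|^2$ for all $\theta$.*

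*Then every estimator satisfies*
$$\sup_{\|\beta_\theta\|_K\le1}\mathbb P_\theta\big(\|\widetilde\beta-\beta_\theta\|_2^2\ge a\Gamma\big)\ge1-5a^{1/3}.$$

*Proof.* Put $\delta=a^{1/3}$ and use the prior $\theta\sim N(0,\delta I)$. By Markov's inequality, $\mathbb P(\|\beta_\theta\|_K>1)\le\delta$. Given $S$ and $X\theta+\xi$, the posterior is Gaussian with covariance $\Pi=(\delta^{-1}I+X^TX)^{-1}$.

Let $G$ be the $L_2$ Gram matrix of the $h_\alpha$, so that $\operatorname{tr}G=\Gamma$ and $\mathbb E\operatorname{tr}(GX^TX)\le\Gamma$. With probability at least $1-\delta$, we have $\operatorname{tr}(G\Pi^{-1})\le2\Gamma/\delta$. On this event, Cauchy–Schwarz gives
$$\operatorname{tr}(G\Pi)\ge\frac{\Gamma^2}{\operatorname{tr}(G\Pi^{-1})}\ge\frac{\delta\Gamma}2.$$

A Gaussian vector $Z$ with any mean and with covariance eigenvalues $\mu_l$ satisfies
$$\mathbb P(\|Z\|^2<u)\le e^{1/2}\,\mathbb Ee^{-\|Z\|^2/(2u)}\le e^{1/2}\prod_l(1+\mu_l/u)^{-1/2}\le\Big(\frac{eu}{\sum_l\mu_l}\Big)^{1/2}.$$
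Apply this to the posterior law of $\beta_\theta-\widetilde\beta$, for which $\sum_l\mu_l=\operatorname{tr}(G\Pi)$, with $u=a\Gamma$. The three exceptional probabilities sum to at most $2\delta+(2ea/\delta)^{1/2}\le5a^{1/3}$. ∎

In both constructions below, we choose $g\in\mathcal H^d$ with $\|g\|_K\le1$ and set
$$\beta_\Theta=\gamma p^{-1/2}\Theta g,\qquad\Theta\in\mathbb R^{p\times d}.$$
The entries of $\Theta$ play the role of $\theta$. The norm condition of Lemma A.1 holds, and $\Gamma=\gamma^2\|g\|_2^2$.

*Dependent errors.* Suppose $|g(s)|^2\le t$ at every location that can be observed. Take independent $\xi_i\sim N(0,I_d)$ and $\zeta_i\sim N(0,1)$, and let $\eta_{ij}=\eta_i(s_{ij})$, where
$$\eta_i(s)=\sigma\Big\{t^{-1/2}\xi_i^Tg(s)+\big(1-|g(s)|^2/t\big)^{1/2}\zeta_i-z_\tau\Big\}.$$
Where $|g(s)|^2>t$, put $\eta_i(s)=\sigma(\zeta_i-z_\tau)$. These errors have the required marginal law. Since $t=p/n$, the responses are functions of the locations, the $\zeta_i$, and the vectors
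$$\gamma\sigma^{-1}n^{-1/2}\,\Theta^Tx_i+\xi_i.$$
By (2.2), $\gamma^2\sigma^{-2}n^{-1}\sum_i|\Theta^Tx_i|^2\le\|\Theta\|_F^2$, so Lemma A.1 applies.

For the fixed design, (3.4) supplies such a $g$ with $\|g\|_2^2\ge V/2$, which proves (a). For the random design, $g=t^{1/2}e_1/\kappa$ gives $\Gamma=\gamma^2\rho_1t/\kappa^2$.

*Independent errors.* In the random design, let $k$ attain the maximum defining $\psi$, and put $g_l=\{\psi/(k\rho_l)\}^{1/2}e_l$ for $l\le k$. Then $\|g\|_K^2\le\psi/\rho_k\le1$ and $\|g\|_2^2=\psi$. Take i.i.d. errors. Since $\psi\le kp/(nm)$,
$$\sigma^{-2}\sum_{i,j}\mathbb E\{x_i^T\beta_\Theta(s_{ij})\}^2\le\frac{L^2nm}{\sigma^2}\cdot\frac{\gamma^2\psi}{pk}\|\Theta\|_F^2\le\|\Theta\|_F^2.$$
Lemma A.1 applies with $\Gamma=\gamma^2\psi$. The larger of the two random-design values of $\Gamma$ is at least $\gamma^2\rho_1R/(2\kappa^2)$, which proves (b). ∎

### A.4 A Lipschitz Bound for the Check-Loss Process

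The next lemma needs only second moments of the regression functions. This is why we need no bound on the eigenfunctions.

**Lemma A.2.** *Let $(Z_i,Y_i)$, $i\le N$, be independent. Let $\mathcal G$ be a linear space of measurable functions, of dimension at most $d$, on which $\|g\|^2=N^{-1}\sum_i\mathbb Eg(Z_i)^2$ is finite. Write $\mathbb P_N$ for the sample average and $\bar{\mathbb P}$ for its expectation, and put*
$$G_\tau(g)=(\mathbb P_N-\bar{\mathbb P})\{\ell_\tau(Y-g(Z))-\ell_\tau(Y)\}.$$
*There is a random variable $W$ with $\mathbb EW^2\le Cd/N$, for a universal $C$, such that almost surely*
$$|G_\tau(g)-G_\tau(g')|\le W\|g-g'\|\qquad\text{for all }\tau\in(0,1)\text{ and }g,g'\in\mathcal G.$$

*Proof.* Functions of norm zero vanish at all sample points almost surely. We may therefore assume that $\mathcal G$ has an orthonormal basis $u=(u_1,\dots,u_d)$.

Let $\mathcal B$ consist of the whole space and the sets $\{(z,y):y<g(z)\}$, where $g\in\mathcal G$ has rational coordinates. This is a countable class of VC dimension $O(d)$. Its $L_2(Q)$ entropy at scale $\epsilon\le1$ is at most $Cd\log(2/\epsilon)$ for every probability measure $Q$ (van der Vaart and Wellner, 1996, Section 2.6). Define
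$$W_0=\sup_{\|g\|\le1,\ B\in\mathcal B}|(\mathbb P_N-\bar{\mathbb P})gI_B|.$$
We have
$$\ell_\tau(y-g')-\ell_\tau(y-g)=\int_0^1(g'-g)\big[I\{y<g+v(g'-g)\}-\tau\big]\,dv.$$
For rational $g,g'$, Riemann sums in $v$ give the Lipschitz bound with $W=2W_0$. Continuity extends it to all $g,g'$. It remains to bound $\mathbb EW_0^2$.

*Truncation.* Put $M=(N/d)^{1/2}$, and let $\varepsilon_i$ be independent random signs. For any 1-Lipschitz $\chi$ with $\chi(0)=0$, symmetrization and contraction (Ledoux and Talagrand, 1991, Theorem 4.12) give
$$\mathbb E\sup_{\|g\|\le1}|(\mathbb P_N-\bar{\mathbb P})\chi(g)|\le4\,\mathbb E\Big|\frac1N\sum_i\varepsilon_iu(Z_i)\Big|\le\frac4M.$$
Apply this first to $\chi(z)=(|z|-M)_+\le z^2/(4M)$, and then to $\chi(z)=\min(z^2,M^2)/(2M)$. Writing $\bar g$ for $g$ truncated to $[-M,M]$, we obtain
$$\mathbb E\sup_{\|g\|\le1}\mathbb P_N|g-\bar g|\le\frac5M,\qquad\mathbb E\sup_{\|g\|\le1}\mathbb P_N\bar g^2\le9.\tag{A.1}$$

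*The mean.* Let $\mathcal N$ be a $1/2$-net of the unit ball, with at most $5^d$ points. The map $g\mapsto\sup_B|\mathbb P_N\varepsilon gI_B|$ is a seminorm, so its supremum over the ball is at most twice its maximum over $\mathcal N$. Symmetrization and (A.1) give
$$\mathbb EW_0\le4\,\mathbb E\max_{g\in\mathcal N}X_g+\frac{20}M,\qquad X_g=\sup_B|\mathbb P_N\varepsilon\bar gI_B|.$$

Condition on the data. Dudley's entropy bound, with $Q$ having masses proportional to $\bar g(Z_i)^2$, gives $\mathbb E_\varepsilon X_g\le C(d\,\mathbb P_N\bar g^2/N)^{1/2}$. By bounded differences, $X_g-\mathbb E_\varepsilon X_g$ is sub-Gaussian with variance proxy $\mathbb P_N\bar g^2/N$. Therefore
$$\mathbb E_\varepsilon\max_{g\in\mathcal N}X_g\le C(d/N)^{1/2}\max_{g\in\mathcal N}(\mathbb P_N\bar g^2)^{1/2}.$$
Together with (A.1), this yields $\mathbb EW_0\le C(d/N)^{1/2}$.

*The variance.* Replacing observation $i$ by an independent copy changes $W_0$ by at most $\{|u(Z_i)|+|u(Z_i')|\}/N$. The Efron–Stein inequality gives $\operatorname{Var}W_0\le2d/N$. ∎

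We may always take $W$ to be the smallest Lipschitz constant. By continuity it is a countable supremum, so it is jointly measurable in any additional parameters.

### A.5 Proof of Theorem 4.2

Put
$$M_\tau(b)=\frac1n\sum_{i,j}w_j\big[\ell_\tau\{Y_{ij}-x_i^Tb(s_{ij})\}-\ell_\tau(Y_{ij})\big],$$
and let $G_\tau=M_\tau-\mathbb EM_\tau$ and $\mathcal E_\tau(b)=\mathbb EM_\tau(b)-\mathbb EM_\tau(\beta_\tau)$. Let $\mu=\sum_jw_j\delta_{s_j}$ for the fixed design and $\mu=\nu$ for the random design, and write $\|\cdot\|_\mu$ for the $L_2(\mu)$ norm. For $b\in\mathcal H^p$, put $\Delta=b-\beta_\tau$ and $D=1+\|\Delta\|_K$.

**Step 1: curvature.** We have
$$\mathcal E_\tau(b)=\int\frac1n\sum_i\int_0^{x_i^T\Delta(s)}\big[F_{is}\{x_i^T\beta_\tau(s)+u\}-\tau\big]\,du\,\mu(ds).$$
The function $\phi(z)=\int_0^z\min(u,c_0)\,du$ is convex and increasing on $[0,\infty)$, and $\phi(z)\ge\frac12\min(z^2,c_0z)$. By A1, the inner integral is at least $c_1\phi(|x_i^T\Delta(s)|)$. By Jensen's inequality and (2.2), its average over $i$ is at least $c_1\phi(|\Delta(s)|/L)$. Since $|\Delta(s)|\le\kappa D$,
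$$\mathcal E_\tau(b)\ge c\|\Delta\|_\mu^2/D.\tag{A.2}$$
Under A3, we also have $\mathcal E_\tau(b)\le\frac12c_3L^2\|\Delta\|_\mu^2$.

**Step 2: reduction.** Evaluate $\Delta$ and $D$ at $b=\widehat\beta_\tau$. We shall construct $U,U'\ge0$, not depending on $\tau$, such that $\mathbb E(U^2+U')\le C\lambda$ and
$$\mathcal E_\tau(\widehat\beta_\tau)+\lambda\|\widehat\beta_\tau\|_K^2\le\lambda+U\|\Delta\|_\mu+U'D\qquad\text{for all }\tau\in\mathcal T.\tag{A.3}$$
This suffices. Indeed, put $Z=\lambda+U^2+U'$. Combine (A.2) and (A.3) with
$$U\|\Delta\|_\mu\le\frac{c\|\Delta\|_\mu^2}{2D}+\frac{U^2D}{2c},\qquad D^2\le8+2\|\widehat\beta_\tau\|_K^2.$$
Since $D\ge1$, we obtain $\|\Delta\|_\mu^2/D+\lambda D^2\le CZD$. Hence $D\le CZ/\lambda$, and
$$\|\Delta\|_2^2\le\|\Delta\|_\mu^2+\lambda D^2\le CZD^2\le CZ^3/\lambda^2.$$
In the fixed design, the first inequality is (3.2). Markov's inequality for $Z$ proves the probability bound. Under the constraint $\|b\|_K\le1$, we have $D\le3$ and so $\|\Delta\|_2^2\le CZ$, which proves the bound in expectation.

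**Step 3: fixed design.** For each $j$, apply Lemma A.2 to the observations $(i,Y_{ij})$, $i\le n$, and the functions $i\mapsto x_i^Tv$. By (2.2), this gives variables $W_j$ with $\mathbb EW_j^2\le Ct$ such that
$$|G_\tau(b)-G_\tau(b')|\le\sum_jw_jW_j|b(s_j)-b'(s_j)|\le U\|b-b'\|_\mu,\qquad U^2=\sum_jw_jW_j^2.$$
Whatever the dependence among the $W_j$, we have $\mathbb EU^2\le Ct\sum_jw_j\le C\lambda$. Comparing the criterion (3.1) at $\widehat\beta_\tau$ and at $\beta_\tau$ gives (A.3) with $U'=0$. This proves (a).

**Step 4: the two sources of error in the random design.** Let $\omega=(\omega_1,\dots,\omega_n)$. Write $G_\tau=G_\tau'+G_\tau''$, where
$$G_\tau'=M_\tau-\mathbb E(M_\tau\mid\omega),\qquad G_\tau''=\mathbb E(M_\tau\mid\omega)-\mathbb EM_\tau.$$

For a fixed $s$, draw one auxiliary response per subject from $Q_i(\cdot\mid\omega_i,s)$. These responses are independent with laws $F_{is}$. Form their centered check-loss process in $v\in\mathbb R^p$ as in Step 3, and let $G_{\tau,s}(v)$ be its conditional expectation given $\omega$. By Lemma A.2 and Jensen's inequality, the Lipschitz constant $W(s)$ of $G_{\tau,s}$, taken uniformly in $\tau$, satisfies $\mathbb EW(s)^2\le Ct$.

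Now $G_\tau''(b)=\int G_{\tau,s}\{b(s)\}\,\nu(ds)$. With $W^2=\int W(s)^2\,\nu(ds)$, Cauchy–Schwarz gives
$$|G_\tau''(b)-G_\tau''(b')|\le W\|b-b'\|_2\quad(b,b'\in\mathcal H^p),\qquad\mathbb EW^2\le Ct.\tag{A.4}$$

Given $\omega$, the $nm$ observations $((i,s_{ij}),Y_{ij})$ are independent. Apply Lemma A.2 conditionally to the functions $(i,s)\mapsto x_i^Tb(s)$ with $b\in\mathcal H_k^p$. They form a space of dimension at most $pk$, and their norms are at most $L\|b\|_2$. Thus, for every $k$,
$$|G_\tau'(b)-G_\tau'(b')|\le W_k\|b-b'\|_2\quad(b,b'\in\mathcal H_k^p),\qquad\mathbb EW_k^2\le Ckt/m.\tag{A.5}$$

From now on take $k=k_*$. Its definition gives $\rho_k\le\psi$ and $(k-1)t/m\le\psi$. Hence
$$\max\{\rho_k,kt/m\}\le R.\tag{A.6}$$
Put $U=W+W_k$, so that $\mathbb EU^2\le CR$.

**Step 5: random design under A3.** Compare the criterion at $\widehat\beta_\tau$ and at $P_k\beta_\tau$. We have $\|P_k\beta_\tau\|_K\le1$ and
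$$\|\widehat\beta_\tau-P_k\beta_\tau\|_2=\|P_k\Delta\|_2\le\|\Delta\|_2,\qquad\mathcal E_\tau(P_k\beta_\tau)\le\tfrac12c_3L^2\rho_{k+1}.$$
Thus (A.4)–(A.6) give (A.3) with $U'=\frac12c_3L^2R$.

**Step 6: random design under A2.** Put $k_l=2^lk$ and $b^{(l)}=P_{k_l}b$ for $l\ge0$. The increments $b^{(l+1)}-b^{(l)}$ are orthogonal in $\mathcal H^p$, and
$$\|b^{(l+1)}-b^{(l)}\|_2^2\le\rho_{k_l}\|b^{(l+1)}-b^{(l)}\|_K^2.$$
The sequence $b^{(l)}$ converges in $\mathcal H^p$, hence uniformly, to a function that differs from $b$ by an element of $(\ker T)^p$. By separability, all elements of $\ker T$ vanish outside a single $\nu$-null set. Almost surely, therefore, $G_\tau'(b^{(l)})\to G_\tau'(b)$ for all $b$ and $\tau$.

Telescoping, (A.5) and Cauchy–Schwarz now give
$$|G_\tau'(b)-G_\tau'(P_kb)|\le\bar W\|b\|_K,\qquad\bar W^2=\sum_{l\ge0}\rho_{k_l}W_{k_{l+1}}^2.$$
Monotonicity of the eigenvalues, A2 and (A.6) imply
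$$\mathbb E\bar W^2\le\frac{Ct}m\sum_{l\ge0}k_l\rho_{k_l}\le\frac{Ct}m\Big(k\rho_k+2\sum_{j>k}\rho_j\Big)\le CR^2.$$
Passing from $b$ to $\beta_\tau$ through $P_kb$ and $P_k\beta_\tau$, and adding (A.4), we get
$$|G_\tau(b)-G_\tau(\beta_\tau)|\le U\|\Delta\|_2+\bar W(\|b\|_K+1)\le U\|\Delta\|_2+2\bar WD.$$
Comparison with $\beta_\tau$ gives (A.3) with $U'=2\bar W$. This completes the proof of (b). ∎

### A.6 Proof of Corollary 4.1

The bound $\sum_{l>k}\rho_l\le Ck^{1-2r}$ gives A2. It also allows $\lambda_0=Cm^{-2r}$ in Proposition 3.2, and Proposition 3.1 gives the matching lower bound on $V$. Balancing $k^{-2r}$ with $kt/m$ gives $\psi\asymp(t/m)^{2r/(2r+1)}$. Attainment follows from Theorem 4.2. ∎

### A.7 Proof of Theorem 5.1

Put $\varphi(s)=e^{-s^2/(2h^2)}$, which is bounded above by one and away from zero on $[-1,1]$. Expanding $e^{ss'/h^2}$ shows that $\mathcal H^d$ consists of the functions $g(s)=\varphi(s)\sum_la_ls^l$ for which
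$$\|g\|_K^2=\sum_ll!\,h^{2l}|a_l|^2<\infty.$$
For large $k$, Cauchy–Schwarz gives
$$\sup_{|s|\le1}\Big|\sum_{l\ge k}a_ls^l\Big|^2\le k^{-k/2}\|g\|_K^2.\tag{A.7}$$

We use three classical inequalities for a polynomial $q=\sum_la_ls^l$ of degree at most $k$ on $[-1,1]$:
$$\|q\|_\infty\le(k+1)\|q\|_2,\qquad\|q'\|_\infty\le k^2\|q\|_\infty,\qquad\sum_la_l^2\le(1+\sqrt2)^{2k}\|q\|_\infty^2.$$
The first follows from the Legendre expansion and the second is Markov's inequality. The third follows from the Bernstein–Walsh inequality and Parseval's identity on the unit circle. The first and third imply, for large $k$,
$$\|\varphi q\|_K^2\le k^{2k}\|\varphi q\|_2^2.\tag{A.8}$$

By (A.7), (A.8) and the min–max principle,
$$k^{-2k}\le\rho_{k+1}\le k^{-k/2}$$
for large $k$. In particular, all eigenvalues are positive and $\sum_{l>5k}\rho_l\le\rho_k$ for large $k$. This proves A2.

Put $k_-=\lfloor\Lambda/4\rfloor$ and $k_+=\lceil3\Lambda\rceil$. For small $t$,
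$$\rho_{k_-+1}\ge k_-^{-2k_-}\ge t^{2/3},\qquad\sum_{l>k_+}\rho_l\le2k_+^{-k_+/2}\le t.$$
Hence $k_-t/m\le\psi\le t+k_+t/m$, which proves (a). Part (b) follows from Proposition 3.2 with $\lambda_0=t$ when $m\ge12k_+$, and from $V\ge\rho_{m+1}$ when $m\le k_-$.

*Upper bound in (c).* We use the theorem of Coppersmith and Rivlin (1992): a polynomial of degree $k<m$ that is bounded by one at the $m$ equally spaced points is bounded on $[-1,1]$ by $C_1e^{C_1k^2/m}$, where $C_1$ is universal.

Let $g$ be feasible in (3.4), and put $k=k_+$. Let $q$ be the Taylor polynomial of $g/\varphi$ of degree less than $k$. By (A.7), $|g/\varphi-q|^2\le t$. The nonnegative polynomial $Q=|q|^2$ has degree less than $2k$ and satisfies $Q(s_j)\le Ct$.

If $m\ge8C_1k^2/\log k$, the quoted theorem gives $\|Q\|_\infty\le Ctk^{1/2}$. The total variation of $Q$ is at most $2k\|Q\|_\infty$, since $Q$ has at most $2k$ monotone pieces. Integrating over the grid cells gives
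$$\int Q\,d\nu\le\max_jQ(s_j)+\frac{2k\|Q\|_\infty}{m-1}\le Ct.$$
Thus $\|g\|_2^2\le Ct$, and $V\le Ct$ by (3.4).

*Lower bound in (c).* By the proof of (b), we may assume $m>k_-$. Put $k=k_--1$ and $J=\lceil4\log_2k\rceil$, and suppose $m\le k^2/(5J)$. As in Adcock et al. (2019), we move the first zeros of a Chebyshev polynomial onto the grid.

The zeros $y_1<\dots<y_k$ of the Chebyshev polynomial $\mathsf T_k$ satisfy $0<1+y_i\le5i^2/k^2$. Therefore, for $i\le J$,
$$1+s_{i+1}=\frac{2i}{m-1}\ge\frac{10iJ}{k^2}\ge2(1+y_i).$$
Define the polynomial
$$q(s)=\frac{1+s}2\,\mathsf T_k(s)\prod_{i=1}^J\frac{s-s_{i+1}}{s-y_i},$$
which has degree $k_-$. It vanishes at $s_1,\dots,s_{J+1}$. For $s\in[s_{J+1},1]$, every ratio in the product lies in $[0,1]$. Hence $|q|\le1$ on the whole grid.

On the other hand, $|q'(-1)|\ge2^{J-1}\ge k^4/2$. The first two polynomial inequalities then give $\|\varphi q\|_2\ge ck$. The function
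$$g=\min\{t^{1/2},\|\varphi q\|_K^{-1}\}\,\varphi q$$
is feasible in (3.4). By (A.8),
$$V\ge\|g\|_2^2\ge\min\{ck^2t,\ k_-^{-2k_-}\}\ge c\Lambda^2t.\qquad∎$$
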